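# The Exact Delay Exponent of Hierarchical Birkhoff–von Neumann Scheduling under Uniform All-to-All Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical Birkhoff–von Neumann schedule for a cluster of $n$ servers, each with $m$ GPUs, connects every server to at most one other server in a time slot and sends up to $m$ packets over each connection. This restriction costs no throughput. We determine what it costs in delay.

We fix $m\ge2$ and assume uniform Poisson traffic, free intra-server transfers, and packets that are neither split nor coded. The scheduler may adapt its matchings to the traffic and relay packets through other servers. We prove that the optimal mean delay at load $\rho$ is $n^{\alpha^*(\rho)+o(1)}$ for an explicit function $\alpha^*$, at every load except the countably many where $\alpha^*$ jumps. The exponent is zero up to load $1/m$, increases continuously up to load $1/2$, and then reaches one through infinitely many jumps, the last at load $(m+1)/(2m)$. Below that load, adaptive matchings beat every traffic-independent connection schedule by a polynomial factor.

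The lower bound holds even if all arrivals are known in advance. The upper bound is attained by online policies, which we do not show to be computationally efficient.

## I. Introduction

All-to-all communication in a GPU cluster crosses two fabrics: a fast one inside each server and a slower one between servers. Recent schedulers use the fast fabric to spread traffic over the $m$ network interface cards (NICs) of a server, and then match whole servers to one another [1], [2]. Wu, Chang, Lee and Chao [1] formalized this as a *hierarchical* Birkhoff–von Neumann (BvN) decomposition and showed that it is stable under admissible Poisson traffic.

Stability does not say how delay grows with the cluster. An unrestricted crossbar can be scheduled with delay $O(\log n)$ at a fixed load [3]. A hierarchical schedule must instead find several packets that can share one connection. It can wait for packets with a common destination, which takes time of order $n$. It can also combine packets with different destinations and relay them, which uses extra bandwidth. We ask for the best possible combination of waiting, relaying and choosing matchings.

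The same question arises for reconfigurable networks, where a circuit carries several packets in a slot. When the connections are chosen independently of the traffic, tight throughput–latency tradeoffs are known from Amir et al. [4] and Wilson et al. [5]. In that setting, counting paths shows that load $\rho$ requires a delay exponent of at least $1/\lfloor1/\rho\rfloor$ [5, Sec. 1.1].

Less is known when the connections adapt. Bentert, Avin and Schmid [6] separate demand-aware from oblivious networks in throughput. Lindermayr, Pruhs, Richa and Wilson [7] show that the worst-case time to clear a demand matrix with row and column sums at most $B$, for $2\le B\le n$, is $\Theta(B\log n/\log B)$. They note that the power of fully adaptive designs is unknown. Their bound does not determine the delay exponent, because a constant factor in clearance time is a constant factor in load, and that changes the exponent.

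We determine the fully adaptive tradeoff for fixed $m\ge 2$ and uniform Poisson traffic. Our contributions are the following.

1. We find the optimal delay exponent at every load outside an explicit countable set (Theorem 1).
2. We show that, without relaying, the optimal delay is $\Theta(n)$ at every load above $1/m$ (Theorem 2). The lower bound applies to the scheduler of [1].
3. For arbitrary Poisson rates with load below $1/h$, where $h$ is an integer, we give a simple policy with delay $O(n^{1/h})$ (Theorem 3).

Several ingredients have earlier sources. The counting behind the lower bound is in the spirit of Aggarwal and Vitter [8]. The routing pattern in the upper bound uses McNaughton's wrap-around rule [9] and resembles the balanced trees of Bukh and Conlon [10]. Its sparsity condition is the 2-density condition of random graph theory [11]. Turning an entropy bound into a coupling follows Marton [12]. Theorem 3 adapts known multi-level exchange algorithms [13], [14].

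Section II gives the model and the results. Section III proves the lower bounds. Section IV constructs a schedule for one batch of packets, and Section V turns it into an online policy. Section VI evaluates the exponent, and Section VII concludes.

## II. System Model

### A. Hierarchical Schedules

There are $n$ servers, indexed by $[n]=\{1,\dots,n\}$. Each has $m\ge2$ NICs, and a NIC sends and receives at most one packet per slot. As in [1], moving packets within a server is free.

Every matrix produced by the hierarchical BvN decomposition has at most one nonzero $m\times m$ block in each block row and block column. We therefore use the following server-level model. In each slot, a *policy* chooses an $n\times n$ subpermutation matrix. Each nonzero entry $(i,j)$ is a *transfer*, which moves up to $m$ packets stored at server $i$ to server $j$.

A packet makes at most one hop per slot and leaves when it reaches its destination server. Buffers are unlimited, and packets are neither split nor coded. Policies may be randomized. A policy is *direct* if it only moves packets straight to their destinations.

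We use the integer BvN theorem [1, Sec. III-A]: a nonnegative integer matrix with row and column sums at most $\Delta$ is a sum of at most $\Delta$ subpermutation matrices.

### B. Traffic and Delay

The system starts empty. In each slot, a Poisson number of packets with mean $m\lambda_{i,j}$ arrives at server $i$ for server $j\ne i$. These numbers are independent over pairs and slots. The *load* $\rho$ is the largest row or column sum of $(\lambda_{i,j})$.

The traffic is *uniform* if $\lambda_{i,j}=\rho/(n-1)$ for all $i\neq j$. Both traffic models simulated in [1] are uniform in this sense.

Let $X(t)$ be the number of packets in the system at the end of slot $t$, and let $\Lambda=m\sum_{i\ne j}\lambda_{i,j}$. In accordance with Little's law, the *mean delay* is
$$
D=1+\limsup_{t\to\infty}\frac1{\Lambda t}\sum_{s=1}^t\mathbb E X(s).
$$
Let $D_n^*(\rho)$ be the infimum of $D$ over online policies under uniform traffic. Throughout, $m$ and $\rho\in(0,1)$ are fixed and $n\to\infty$.

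### C. The Delay Exponent

Define
$$
r=m\rho,\qquad \beta=\frac{r-1}{m-1},\qquad h=\lfloor1/\rho\rfloor,\qquad x=(h+1)r-m,\qquad x'=m-hr.
$$
Then $x>0$, $x'\ge0$, and
$$
x+x'=r,\qquad hx+(h+1)x'=m. \tag{1}
$$
Thus the capacity is exactly used if, per server and slot, $x$ packets take $h$ hops and $x'$ packets take $h+1$ hops.

Next define
$$
\gamma_c=\frac{(m-2)c+1}{(2m-3)c+2}\quad(c=0,1,2,\dots),\qquad \gamma_\infty=\frac{m-2}{2m-3}.
$$
The sequence $\gamma_c$ decreases from $1/2$ to $\gamma_\infty$, and
$$
\frac{1-\gamma_c}{1-2\gamma_c}=m-1+\frac1c\qquad(c\ge1). \tag{2}
$$
Let $\Gamma=[0,\gamma_\infty]\cup\{\gamma_0,\gamma_1,\dots\}\cup\{1\}$, and set
$$
\alpha^*(\rho)=
\begin{cases}
0,&\rho\le 1/m,\\[1mm]
\beta,&1/m<\rho\le1/2\text{ and }x\le1,\\[1mm]
\max\Big\{\beta,\dfrac{x-1}{hx-1}\Big\},&1/m<\rho\le1/2\text{ and }x>1,\\[2mm]
\min\{\gamma\in\Gamma:\gamma\ge\beta\},&\rho>1/2.
\end{cases}
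$$
Call $\rho$ *critical* if $\beta=\gamma_c$ for some finite $c$. The critical loads lie in $(\frac12,\frac{m+1}{2m}]$, and $\alpha^*$ is continuous at every other load.

**Theorem 1.** *Fix $m\ge2$ and a load $\rho\in(0,1)$ that is not critical. Under uniform traffic,*
$$
D_n^*(\rho)=n^{\alpha^*(\rho)+o(1)}.
$$
*The lower bound also holds for policies that know all arrivals in advance.*

**Theorem 2.** *Under uniform traffic with $1/m<\rho<1$, the optimal mean delay among direct policies is $\Theta(n)$. If $\frac{m+1}{2m}<\rho<1$, then also $D_n^*(\rho)=\Theta(n)$.*

**Theorem 3.** *Fix an integer $h\ge1$ and a load $\rho<1/h$. For every rate matrix with load $\rho$, some online policy has mean delay $O(n^{1/h})$. The constant depends only on $m$, $h$ and $\rho$. For $h=1$ the policy is direct.*

We will use another description of $\alpha^*$ in the range $1/m<\rho\le1/2$. Write $z^+=\max\{z,0\}$, and for $0\le\alpha\le1/h$ put
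$$
g(\alpha)=x(1-h\alpha)+x'\big(1-(h+1)\alpha\big)^+-(1-\alpha).
$$
By (1), $g$ is the maximum of the linear functions $(r-1)-(m-1)\alpha$ and $(x-1)-(hx-1)\alpha$. Both are negative at $\alpha=1/h$. Hence, in this range,
$$
0<\alpha^*<1/h,\qquad g(\alpha^*)=0,\qquad g(\alpha)>0\ \text{ for }0\le\alpha<\alpha^*. \tag{3}
$$

## III. Lower Bounds on the Delay

In this section the traffic is uniform, and the policy may know all arrivals. Consider a window of $T$ consecutive slots. Let $\mathcal P$ be the set of packets that both arrive and leave within the window. The *route* of $p\in\mathcal P$ is the set of transfers that carry it, and $h(p)$ is their number. The window has at most $nT$ transfers, so
$$
\sum_{p\in\mathcal P}h(p)\le mnT. \tag{4}
$$

### A. A Counting Inequality

Suppose that $T\approx n^\alpha$. Describing the set of connected pairs takes about $(1-\alpha)\ln n$ nats per transfer. A route of $k$ hops for a random packet is a coincidence that costs about $(1-k\alpha)^+\ln n$ nats. The next lemma says that no set of transfers can produce more coincidences than its description pays for.

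**Lemma 4.** *Fix $\alpha\in(0,1)$ and let $T=\lfloor n^\alpha\rfloor$. For a set $A$ of transfers in the window, define*
$$
\sigma(A)=\sum_{p\in\mathcal P:\ \mathrm{route}(p)\subseteq A}\big(1-\alpha h(p)\big)^+-(1-\alpha)|A|,
$$
*and let $\sigma^*=\max_A\sigma(A)\ge0$. Then $\mathbb E\sigma^*=O(nT/\ln n)$, uniformly over policies and windows.*

**Proof.** Let $G$ be a fixed digraph on $[n]$ with out-degrees at most $n^\alpha$. For a packet $p$ from $i$ to $j$, put $\varphi_G(p)=(1-\alpha\,\mathrm{dist}_G(i,j))^+$, which is zero if $j$ is unreachable. For a uniformly random pair $i\neq j$,
$$
\mathbb E\,n^{\varphi_G(p)}\le1+\sum_{1\le k<1/\alpha}\frac{n^{k\alpha}}{n-1}\,n^{1-k\alpha}\le1+\frac2\alpha.
$$
The arrivals in the window are a Poisson number, with mean $rnT$, of independent such pairs. Writing $\Phi_G$ for the sum of $\varphi_G$ over these arrivals, we get $\mathbb E\,n^{\Phi_G}\le e^{2rnT/\alpha}$.

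The pairs connected by a set $A$ of transfers form such a digraph $G$, with $|G|\le|A|$ arcs. Thus $\sigma(A)\le\Phi_G-(1-\alpha)|G|$. Summing over all $G$ gives
$$
\mathbb E\,n^{\sigma^*}\le e^{2rnT/\alpha}\sum_Gn^{-(1-\alpha)|G|}
\le e^{2rnT/\alpha}(1+n^{\alpha-1})^{n^2}\le e^{2rnT/\alpha+n^{1+\alpha}}.
$$
Jensen's inequality finishes the proof. ∎

### B. The Lower Bound in Theorem 1

Since $D\ge1$, we may assume $\rho>1/m$. Suppose that the bound fails. Then there are $0<\alpha'<\alpha<\alpha^*$ and, for infinitely many $n$, policies with $D\le n^{\alpha'}$.

Let $T=\lfloor n^\alpha\rfloor$. Some $t\ge T$ satisfies $\mathbb EX(t)\le2rn^{1+\alpha'}=o(nT)$. For the window ending at $t$,
$$
\mathbb E|\mathcal P|=(r-o(1))\,nT. \tag{5}
$$

**Step 1: Loads up to $1/2$.** The function $\psi(k)=(1-\alpha k)^+$ is convex and nonincreasing. Let $c_0-c_1k$ be the line that agrees with $\psi$ at $h$ and $h+1$. Then $c_1\ge0$, and the line lies below $\psi$ at every integer.

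Apply Lemma 4 to the set of all transfers. With (4) and (5), this gives $c_0r-c_1m\le1-\alpha$. By (1), the left side equals $x\psi(h)+x'\psi(h+1)$. Hence $g(\alpha)\le0$, contradicting (3).

**Step 2: Loads above $1/2$.** The same argument with the line $1-\alpha k$ gives $r-\alpha m\le1-\alpha$, that is, $\beta\le\alpha$. If $\beta\le\gamma_\infty$, this contradicts $\alpha<\alpha^*=\beta$.

Otherwise, put $\gamma_{-1}=1$. Since $\rho$ is not critical, there is $c\ge0$ with
$$
\gamma_c<\beta\le\alpha<\alpha^*=\gamma_{c-1}.
$$
Write $\gamma=\gamma_c$. We claim that, for a constant $C$ independent of $n$,
$$
\sum_{p\in\mathcal P}\big(1-\gamma h(p)\big)\le(1-\gamma)nT+C\sigma^*. \tag{6}
$$
Taking expectations in (6) gives $r-\gamma m\le1-\gamma$, that is, $\beta\le\gamma$. This is a contradiction, so it remains to prove (6).

Let $A_0$ be the set of transfers that carry a one-hop packet of $\mathcal P$.

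**Step 3: Proof of (6) for $c=0$.** Here $\gamma=1/2$. If $\mathcal P$ has $y$ one-hop packets, the left side of (6) is at most $y/2$. Also $\sigma(A_0)\ge(1-\alpha)(y-|A_0|)$. Since $|A_0|\le nT$, (6) follows.

**Step 4: Proof of (6) for $c\ge1$ and $m\ge3$.** Now $1/3\le\gamma<\alpha<1/2$. Packets with three or more hops contribute at most zero to (6), so we ignore them.

Select one one-hop packet on each transfer of $A_0$. Call every other packet whose route lies in $A_0$ *extra*, and let $y$ be the number of extra packets.

Each remaining packet has two hops and uses one or two transfers outside $A_0$. Join two transfers outside $A_0$ if such a packet uses both. Consider a connected component with $k$ transfers, used by $b$ of these packets. At least $k-1$ of the packets use two of its transfers, so
$$
b\le(m-1)k+1.
$$
Call the component *bad* if $b(1-2\gamma)>k(1-\gamma)$. By (2), this means $b>(m-1)k+k/c$. A bad component therefore has $b=(m-1)k+1$ and $k<c$. It follows that
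$$
b(1-2\alpha)-k(1-\alpha)=(2b-k)(\gamma_k-\alpha)\ge\gamma_{c-1}-\alpha>0.
$$
Let $z$ be the number of bad components, and let $A$ be their union together with $A_0$. Then
$$
\sigma(A)\ge(1-2\alpha)y+(\gamma_{c-1}-\alpha)z.
$$
The selected packets and the components that are not bad contribute at most $1-\gamma$ per transfer to the left side of (6). That side is therefore at most $(1-\gamma)nT+y+mcz$, which proves (6).

**Step 5: Proof of (6) for $c\ge1$ and $m=2$.** Here $\gamma=1/(c+2)$ and $\alpha<1/(c+1)$. Join any two transfers that carry a common packet of $\mathcal P$.

Consider a component with $k$ transfers and $b$ packets, which make $s$ hops in total. Its packet–transfer incidence graph is connected, so
$$
k+b-1\le s\le2k.
$$
The component contributes $b-\gamma s$ to the left side of (6). If $b\le k$, this is at most $(1-\gamma)k$. Otherwise $b=k+1$ and $s=2k$, and the contribution is $(1-\gamma)k+(1-\gamma k)$.

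The excess $1-\gamma k$ is at most one, and it is positive only if $k\le c+1$. In that case the component has $\sigma\ge1-\alpha k\ge1-\alpha(c+1)>0$. Taking $A$ to be the union of these components proves (6). ∎

### C. The Lower Bounds in Theorem 2

Take $T=\lfloor\varepsilon(n-1)\rfloor$, and let $W_{i,j}$ be the number of arrivals from $i$ to $j$ in a window. At most $nT$ pairs are connected in the window. So the number $y$ of one-hop packets in $\mathcal P$ satisfies
$$
\mathbb Ey\le nT+\sum_{i\ne j}\mathbb E(W_{i,j}-1)^+\le nT+\sum_{i\ne j}\mathbb E\binom{W_{i,j}}2\le(1+\varepsilon r^2)\,nT.
$$
A direct policy has $|\mathcal P|=y$. Any policy has $2|\mathcal P|-y\le mnT$ by (4).

Assume $r>1$ in the first case and $2r>m+1$ in the second. For small $\varepsilon$ we obtain $\mathbb E|\mathcal P|\le(r-\varepsilon)nT$. Hence $\mathbb EX(t)\ge\varepsilon nT$ for every $t\ge T$, and $D=\Omega(n)$. ∎

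*Remark.* The stability proof in [1, Sec. V-C] charges server $i$ a frame of $\lceil\sum_jW_{i,j}/m\rceil$ slots. This would give frames of length $O(\log n)$ with exponential tails, which Theorem 2 rules out for $\rho>1/m$. The hierarchical construction actually needs $\sum_j\lceil W_{i,j}/m\rceil$ slots. The two quantities differ by at most $n$, so the stability conclusion of [1] is unaffected.

## IV. Hierarchical Decomposition with Relaying

Call a load *regular* if it is rational, lies in $(\frac1m,\frac{m+1}{2m}]$, and satisfies $\beta\in\Gamma$ whenever it exceeds $1/2$. In this section $\rho$ is regular and $\alpha=\alpha^*(\rho)>0$. We prove the following batch result.

**Theorem 5.** *Let $\rho$ be regular and $\varepsilon>0$. There are $M=\Theta(n^{1+\alpha})$ and a randomized rule with the following property. Given $M$ packets with independent uniform source–destination pairs in $[n]^2$, the rule produces a schedule of at most $(1+\varepsilon)^2M/(rn)$ slots. The expected number of undelivered packets is at most $(\varepsilon+o(1))M$, and these packets are not moved.*

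The schedule is built in rounds. Packets reach the transfers of the current round by using spare room in transfers of earlier rounds. The new transfers deliver these packets and leave spare room for later rounds.

We first design a finite routing pattern. We then show that random packets and random earlier transfers can be grouped almost entirely into copies of this pattern, in such a way that the new transfers are again uniformly random.

### A. The Routing Pattern

A *pattern* has a directed path $u_0\to u_1\to\dots\to u_a$, whose arcs $e_k=(u_{k-1},u_k)$ are called *new*. It also has $b$ *routes*. A route is a directed path made of zero or more *old* arcs, followed by zero, one or two consecutive new arcs.

Each old arc, and each vertex other than the $u_k$, belongs to exactly one route. A route meets $u_0,\dots,u_a$ only in the endpoints of its own new arcs. Finally, each route has a *demand* arc from its first vertex to its last. Demand arcs are distinct from old and new arcs, even when their endpoints coincide.

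For a set $S$ of arcs, let $v(S)$ be the number of vertices they cover.

**Lemma 6.** *For a regular load, there is a pattern with the following properties.*

1. *It has $b=ra$ routes, with $ma$ hops in total.*
2. *Each new arc lies on at most $m$ routes.*
3. *If a nonempty set $S$ consists only of old and new arcs, or only of old and demand arcs, then*
$$
v(S)\ge2+(1-\alpha)(|S|-1). \tag{7}
$$

**Proof.** Put $\kappa=1-h\alpha>0$ and $\kappa'=(1-(h+1)\alpha)^+$. Then
$$
x\kappa+x'\kappa'=1-\alpha. \tag{8}
$$
For $\rho\le1/2$ this is (3). For $\rho>1/2$ it follows from (1), since $h=1$ and $\alpha=\beta\le1/2$.

**Step 1: Lay out the routes.** Choose $a\ge1$ such that $ax$ and $ax'$ are integers. Take $ax$ *short* routes with $h$ hops and $ax'$ *long* routes with $h+1$ hops. Property 1 follows from (1). If $\kappa'=0$, the long routes use only old arcs.

Represent each other route by an interval, of length $\kappa$ if it is short and $\kappa'$ if it is long. Place these intervals end to end. By (8) they fill $[0,a(1-\alpha)]$, which we cut into $a$ *segments* of length $1-\alpha$.

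A route uses $e_k$ exactly when its interval overlaps the $k$th segment in positive length. No interval is longer than a segment, so the route uses one new arc or two consecutive ones. Its earlier hops are old arcs.

The intervals are ordered as follows.

- If $h=1$, the short routes come first. Each then fills exactly one segment.
- If $h\ge2$ and $\kappa'>0$, the $i$th route is short exactly when $\lfloor ix/r\rfloor>\lfloor(i-1)x/r\rfloor$.
- In the remaining case, all intervals have the same length and the order is immaterial.

**Step 2: Bound the number of routes on a new arc.** First let $h\ge2$ and $\kappa'>0$. Then (1) and (8) give $\alpha=\beta$. Since $r\le m/2$,
$$
1-\alpha=\frac{m-r}{m-1}\ge\frac r{m-1}.
$$
Any $j$ consecutive routes include more than $jx/r-1$ short ones. As $\kappa-\kappa'=\alpha$, their total length exceeds $j(1-\alpha)/r-\alpha$. If they fit inside one segment, then $j<r/(1-\alpha)\le m-1$. At most two further intervals overlap that segment, so at most $m$ do in total.

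In the other cases, all intervals that overlap a given segment have the same length. Use this length as the unit, and let $t$ be the length of the segment. At most $\lceil t\rceil+1$ intervals overlap it, which suffices if $t\le m-1$. This covers three cases:

- $h\ge2$ and $\kappa'=0$, where $t=x\le m/2$;
- $h=1$ and a short route, where $t=1$;
- $h=1$, long routes and $\alpha\le\gamma_\infty$, where $t=(1-\alpha)/(1-2\alpha)\le m-1$.

The last case is $h=1$, long routes and $\alpha=\gamma_c$ with $c\ge1$. By (2), $t=m-1+1/c$. Measured from the start of the long routes, each segment begins at a multiple of $1/c$. It therefore overlaps at most $\lceil1-1/c+t\rceil=m$ intervals.

**Step 3: Verify (7).** Ignore directions. The old and new arcs form a forest, so their subsets satisfy $v(S)\ge|S|+1$.

Now let $S$ consist of old and demand arcs. Inequality (7) holds for a single arc. It is preserved under the union of two arc sets that share at most one vertex. By the block decomposition of a graph, it suffices to treat 2-connected $S$.

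A route without new arcs forms, with its demand arc, a separate cycle of length $h+2$. For this cycle, (7) reads $(h+1)\alpha\ge1$, which holds because $\kappa'=0$.

For any other route, its old arcs and its demand arc form a path. Suppose the route has $j$ hops.

- If its only new arc is $e_k$, the path has $j$ arcs and joins $u_{k-1}$ to $u_k$.
- If it uses $e_k$ and $e_{k+1}$, the path has $j-1$ arcs and joins $u_{k-1}$ to $u_{k+1}$. We say that it *jumps* over $u_k$.

At most one route jumps over each $u_k$.

Any other 2-connected $S$ is the union of these paths over some set $B$ of routes. Let $u_i$ and $u_{i+d}$ be the first and last of the $u_k$ that $S$ covers. Then $S$ covers every $u_k$ between them. Otherwise the path jumping over $u_k$ would be the only connection between the two sides.

Let $H$ be the total number of hops in $B$. At most $d-1$ routes of $B$ jump, so $|S|\ge H-d+1$. Counting the inner vertices of the paths gives $v(S)=d+1+|S|-|B|$. Hence
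$$
v(S)-2-(1-\alpha)(|S|-1)=d-|B|+\alpha(|S|-1)\ge d(1-\alpha)-(|B|-\alpha H).
$$
The quantity $|B|-\alpha H$ is the total length of the intervals of $B$. These intervals lie within $d$ segments, so the right side is nonnegative. ∎

*Example.* For $m=4$ and $\rho=1/2$ we have $\alpha=1/3$. The pattern has one new arc and two routes, $s_1\to u_0\to u_1$ and $s_2\to u_0\to u_1$. Each new transfer delivers two packets and keeps room for the first hops of two others. The old and demand arcs form a 4-cycle, for which (7) is an equality.

### B. A Coupling Lemma

Let $Y=(Y_e)_{e\in E}$ be a random vector, each of whose coordinates is uniform on a finite set $\Omega$. Let $N_0$ be a positive integer. Call $I\subseteq E$ *$N_0$-sparse* if
$$
\mathbb P(Y_S=y)\le N_0^{|S|-1}|\Omega|^{-|S|}\qquad\text{for all nonempty }S\subseteq I\text{ and }y\in\Omega^S. \tag{9}
$$

**Lemma 7.** *For every $k$ and $\varepsilon>0$ there is an integer $R$, depending only on $k$ and $\varepsilon$, with the following property. Suppose that $|E|\le k$, that $E$ is partitioned into $I_0,I_1,I_2$, and that $I_0\cup I_1$ and $I_0\cup I_2$ are $N_0$-sparse. Put $N=RN_0$.*

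*Then independent copies $Y^1,\dots,Y^N$ of $Y$ can be coupled with lists $L_e\in\Omega^N$ and permutations $\tau_e$ of $[N]$, for $e\in E$, so that:*

1. *The entries of the lists indexed by $I_0\cup I_1$ are independent and uniform. The same holds for $I_0\cup I_2$.*
2. *The expected number of pairs $(e,j)$ with $L_e(\tau_e(j))\ne Y_e^j$ is at most $\varepsilon N$.*

**Proof.** Let $I$ be either $I_0\cup I_1$ or $I_0\cup I_2$, and put $l=|I|$. We may assume $l\ge1$.

**Step 1: The entropy of one block.** Take $N_0$ independent copies of $Y$. For each $e\in I$, shuffle their $e$-coordinates by an independent uniform permutation. Call the resulting array $\xi\in\Omega^{I\times[N_0]}$ a *block*.

Let $q$ and $f$ be the densities of $Y_I$ and $\xi$ with respect to the uniform distributions. Define
$$
Z(\xi)=\sum_{(j_e)\in[N_0]^I}q\big((\xi_{e,j_e})_{e\in I}\big).
$$
Summing over all tuples $(\pi_e)$ of permutations, we have
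$$
f(\xi)=\frac1{(N_0!)^l}\sum_{(\pi_e)}\prod_{j=1}^{N_0}q\big((\xi_{e,\pi_e(j)})_{e\in I}\big)
\le\frac{Z(\xi)^{N_0}}{(N_0!)^l}
\le\Big(\frac{\mathrm e^{\,l}Z(\xi)}{N_0^l}\Big)^{N_0}.
$$
The first inequality holds because distinct tuples of permutations give distinct terms in the expansion of $Z^{N_0}$.

Shuffling does not change $Z$, so we compute $\mathbb EZ$ before shuffling. An index vector $(j_e)$ partitions $I$ according to which of its entries are equal. A given partition with $c$ parts arises from at most $N_0^c$ index vectors.

For each such vector, (9) and the independence of the copies show that the law of $(Y_e^{j_e})_{e\in I}$ is at most $N_0^{l-c}$ times the uniform law. The function $q$ has mean one under the uniform law, and there are at most $l^l$ partitions. Hence $\mathbb EZ\le l^lN_0^l$. By Jensen's inequality,
$$
\mathbb E\ln f(\xi)\le ClN_0,\qquad C=1+\ln k.
$$

Order the $lN_0$ entries of the block, with those of $I_0$ first. Let $f_s$ be the conditional density of entry $s$ given the earlier entries. Write $\langle\cdot\rangle$ for the average over $\Omega$. Each entry is uniform, so $\mathbb Ef_s=1$ pointwise.

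The chain rule gives $\sum_s\mathbb E\langle f_s\ln f_s\rangle\le ClN_0$. Since $z\ln z\ge-1$, for every $K>1$,
$$
\sum_s\mathbb E\big\langle f_s\mathbf 1\{f_s>K\}\big\rangle\le\frac{(C+1)\,lN_0}{\ln K}. \tag{10}
$$

**Step 2: Interleave $R$ blocks.** Divide the $N$ copies into $R$ independent blocks. For $s=1,2,\dots$ in turn, reveal entry $s$ of all blocks, in a fresh uniformly random order of the blocks. The block to which an entry belongs is disclosed only after its value.

Suppose that $u$ blocks remain at position $s$. Given everything revealed so far, the density $\bar f$ of the next value is the average of the functions $f_s$ of those blocks. The order is independent of the blocks. Thus, unconditionally, $\bar f$ is an average of $u$ independent copies of $f_s$.

At each point of $\Omega$, the variance of $f_s\mathbf 1\{f_s\le K\}$ is at most $K$. Therefore
$$
\mathbb E\langle|\bar f-1|\rangle\le\sqrt{K/u}+2\,\mathbb E\big\langle f_s\mathbf 1\{f_s>K\}\big\rangle.
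$$
Using fresh randomness and a maximal coupling, replace the next value by one that is uniform given the entire past. The two values differ with conditional probability $\frac12\langle|\bar f-1|\rangle$. A replacement depends only on revealed data and fresh randomness, so it does not affect the conditional laws of later entries.

The replacements are independent and uniform. Those belonging to coordinate $e$, in the order produced, form $L_e$. The permutation $\tau_e$ records which copy each one replaces. Summing over $u$ and $s$ and using (10), the expected number of changed values is at most
$$
lN\Big(\sqrt{K/R}+\frac{C+1}{\ln K}\Big).
$$
This is at most $\varepsilon N/2$ if $K$ and then $R$ are large enough.

**Step 3: Treat both index sets.** The part of the procedure that handles $I_0$ is the same for both choices of $I$, so run it once. Then continue separately with $I_1$ and with $I_2$, using the same copies of $Y$. Neither continuation looks at the data revealed in the other. Each has the law analyzed in Step 2, which proves both claims. ∎

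### C. Proof of Theorem 5

**Step 1: Randomize the pattern.** Label the vertices of the pattern in Lemma 6 with independent uniform servers. For each arc $e$, let $Y_e\in\Omega=[n]^2$ be the ordered pair of labels of its endpoints. Let $I_0$, $I_1$ and $I_2$ be the sets of old, new and demand arcs.

For a nonempty $S$ contained in $I_0\cup I_1$ or in $I_0\cup I_2$, (7) gives
$$
\mathbb P(Y_S=y)\le n^{-v(S)}\le n^{(1+\alpha)(|S|-1)}\,n^{-2|S|}.
$$
So Lemma 7 applies with $N_0=\lceil n^{1+\alpha}\rceil$ and $N=RN_0$, where $R$ does not depend on $n$.

**Step 2: Chain the rounds.** A *pool* is a list of $N$ pairs of servers. Each entry will become one transfer. A pool also has *credits*, which count the places still unassigned in each of its transfers.

Let $w=|I_0|$. Start with $w$ independent uniform pools, each with $m$ credits. Perform $J$ rounds, where $J$ is a constant positive integer with $w\le\varepsilon Ja$. Each round has three parts.

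1. By a fixed rule, choose $w$ distinct pools that have a credit, and take one credit from each. Assign them to the old arcs so that, along each route, the pools appear in order of creation.
2. Regard these pools as the lists $(L_e)_{e\in I_0}$. With fresh randomness, sample the rest of the coupling of Lemma 7 from its conditional law given these lists.
3. Create new pools $L_{e_1},\dots,L_{e_a}$, in this order. Give $L_{e_k}$ a number of credits equal to $m$ minus the number of routes on $e_k$. Record the $b$ demand lists.

By Lemma 6, credits are nonnegative. The routes make $ma-w$ hops on new arcs, so each round creates $w$ credits and spends $w$. The total remains $mw$, and no pool has more than $m$. Hence part 1 is always possible. The credits are deterministic, and so is the choice of pools.

We claim that the entries of all pools are independent and uniform. If this holds before a round, then the round has the law of Lemma 7. Its new pools are uniform and independent of the chosen old pools. The round depends on the past only through those old pools, so the new pools are independent of the entire past. This proves the claim by induction.

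In the same way, the demand lists of a round are uniform and independent of the entire past. Thus the $M=JbN$ recorded demands are independent and uniform. The demands and the pools do depend on each other, and this dependence is how the schedule adapts to the traffic.

**Step 3: Route the demands.** Call a copy $Y^j$ in a round *intact* if $L_e(\tau_e(j))=Y_e^j$ for all $e$. An intact copy gives each of its $b$ demands a walk from its source to its destination. The steps of this walk are entries of distinct pools, in order of creation.

By the accounting of credits, each pool entry is used by at most $m$ walks. By Lemma 7, the expected number of demands without a walk is at most $\varepsilon M$.

**Step 4: Schedule the pools.** View a pool as an $n\times n$ integer matrix. Each row or column sum is binomial with mean $N/n\ge n^\alpha$. There are a constant number of pools. By the Chernoff bound, with probability $1-o(1)$ all these sums are at most $(1+\varepsilon)N/n$. If this fails, output the empty schedule.

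Otherwise, apply the BvN theorem to each pool, and execute the pools in order of creation. An entry $(i,i)$ leaves its packets where they are. Every walk is traversed in the correct order. The number of slots is at most
$$
(1+\varepsilon)(w+Ja)\frac Nn\le(1+\varepsilon)^2\frac{JaN}n=(1+\varepsilon)^2\frac M{rn}.
$$

Finally, given the actual $M$ packets, sample the whole construction conditionally on its demands being equal to their source–destination pairs. This is the required rule. ∎

## V. Dynamic Scheduling

### A. Frame-Based Operation

Divide time into frames of a fixed length $F$. Packets arriving in one frame are scheduled in the next. A batch rule may leave some packets at their sources, and we call them *leftovers*.

A *port* is a server regarded either as a source or as a destination, so there are $2n$ ports. Let $U_v$ be the number of leftovers from one frame that involve port $v$. The next lemma is a standard maximal-matching argument (compare [15]).

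**Lemma 8.** *Let $0<\delta<1$. Suppose that a rule, using only the arrivals of one frame and fresh randomness, delivers all of them except the leftovers in at most $(1-\delta)F$ slots. If $\mathbb EU_v\le\delta F/8$ for every port $v$, then some online policy has*
$$
D\le1+2F+\frac2{\delta F\Lambda}\sum_v\mathbb EU_v^2.
$$

**Proof.** In frame $f+1$, first apply the rule to the arrivals of frame $f$, and add its leftovers to a reserve queue. In each remaining slot, serve the reserve queue directly by a maximal matching, with one packet per transfer. There are at least $\delta F$ such slots.

Let $V$ be the sum over ports of the squared reserve backlog at the port. Every reserve packet has a matched port. Hence each service slot reduces $V$ by at least the current total reserve backlog.

Let $V_f$ and $Z_f$ be the values of $V$ and of the total reserve backlog at the end of frame $f$. The port backlogs sum to $2Z_f$ and are independent of the next leftovers. Thus
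$$
\mathbb EV_{f+1}\le\mathbb EV_f+\frac{\delta F}2\,\mathbb EZ_f+\sum_v\mathbb EU_v^2-\delta F\,\mathbb EZ_{f+1}.
$$
Summing over $f$ shows that the long-run average of $\mathbb EZ_f$ is at most $2\sum_v\mathbb EU_v^2/(\delta F)$.

A packet present during frame $f+1$ either arrived in frame $f$ or $f+1$, or is counted in $Z_f$. So $\mathbb EX(t)\le2F\Lambda+\mathbb EZ_f$ throughout that frame. ∎

### B. The Upper Bound in Theorem 1

For $\rho>\frac{m+1}{2m}$, the bound follows from Theorem 3 with $h=1$, proved below. So let $\rho<\frac{m+1}{2m}$ be noncritical, and fix $\eta>0$.

**Step 1: Choose a design load.** There is a regular load $\tilde\rho>\rho$ with
$$
\alpha:=\alpha^*(\tilde\rho)\le\alpha^*(\rho)+\eta.
$$
To see this, let $\beta^+=\max\{\beta,0\}$. If $\beta^+<\gamma_\infty$, take a rational load slightly above $\max\{\rho,1/m\}$ and use continuity. If $\beta^+=\gamma_\infty$, take the critical load of $\gamma_c$ for a large $c$. If $\beta^+>\gamma_\infty$, take the least critical load above $\rho$.

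Put $\delta=(1-\rho/\tilde\rho)/2$. Choose $\varepsilon\le1/4$ so small that
$$
2\varepsilon r\le\frac\delta8,\qquad\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac\rho{\tilde\rho}<1-\delta.
$$
Apply Theorem 5 at load $\tilde\rho$, and set $F=\lfloor(1-\varepsilon)M/(rn)\rfloor=\Theta(n^\alpha)$. Here $r=m\rho$ refers to the actual load. For large $n$, the batch schedule takes at most $(1-\delta)F$ slots.

**Step 2: Form a batch.** Listed in random order, the arrivals of a frame are a Poisson number of independent uniform pairs $i\ne j$. Their mean number is at most $(1-\varepsilon)M$.

Truncate the list to length $M$, or pad it with independent dummy packets of the same law. Then replace each entry, independently with probability $1/n$, by a dummy with a uniform pair $(i,i)$. The result is a list of $M$ independent uniform elements of $[n]^2$. It omits $o(M)$ real packets in expectation.

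**Step 3: Bound the leftovers.** Apply the rule of Theorem 5 after a uniformly random relabeling of the servers. Omitted and undelivered real packets are leftovers. For large $n$, their expected number is at most $(\varepsilon+o(1))M\le2\varepsilon rnF$.

By symmetry, $\mathbb EU_v\le2\varepsilon rF\le\delta F/8$ for every port. Also, $U_v$ is at most a Poisson variable with mean $rF$, so $\mathbb EU_v^2=O(F^2)$. Since $\Lambda=rn$, Lemma 8 gives
$$
D=O(F)=O(n^{\alpha^*(\rho)+\eta}).
$$
As $\eta$ was arbitrary, Theorem 1 follows. ∎

### C. Arbitrary Traffic: Proof of Theorem 3

In this subsection, $h$ is the integer in Theorem 3. Let $d=\lceil n^{1/h}\rceil$. Starting from the set of all servers, repeatedly split each group of size $s$ into $\min\{d,s\}$ subgroups of nearly equal size. After $h$ levels the groups are single servers. Each group is at most $2d$ times as large as any of its subgroups.

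**Step 1: Clear one batch.** Suppose that every port has at most $mB$ packets, where $B$ is an integer. In stage $k=1,\dots,h$, we move each packet into the level-$k$ group of its destination. At the start of the stage, it is already in the level-$(k-1)$ group.

Each server packs its packets by target subgroup into bundles of $m$, with at most one incomplete bundle per subgroup. A subgroup of $s$ servers is the target of at most $sB$ full bundles and $2ds$ incomplete ones. Distribute these evenly among its servers.

Each server then receives at most $B+2d$ bundles in a stage. It therefore sends at most $B+3d$ bundles in every stage. By the BvN theorem, the $h$ stages take at most $h(B+3d)$ slots.

**Step 2: Choose the frame.** Choose $\delta>0$ with $h\rho(1+\delta)\le1-2\delta$. Put $F=\lceil4hd/\delta\rceil$ and $B=\lceil(1+\delta)\rho F\rceil$. Then $h(B+3d)\le(1-\delta)F$.

If some port has more than $mB$ arrivals in a frame, declare all packets of that frame leftovers. This has probability at most $2ne^{-\Omega(F)}$. By the Cauchy–Schwarz inequality, $\sum_v\mathbb EU_v^2=o(1)$. Since $\Lambda\ge m\rho$, Lemma 8 gives $D=O(n^{1/h})$.

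For $h=1$ every move is direct. This also supplies the upper bounds in Theorem 2. ∎

## VI. Numerical Values

The table lists delay exponents for $m=8$ under uniform traffic. The entries are evaluations of the formulas, not simulation results.

| Load $\rho$ | Direct policies | Traffic-independent connections (lower bound) | Optimal, $\alpha^*(\rho)$ |
|---|---|---|---|
| 0.25 | 1 | 1/4 | 1/7 |
| 0.40 | 1 | 1/2 | 11/35 |
| 0.45 | 1 | 1/2 | 9/23 |
| 0.55 | 1 | 1 | 1/2 |
| 0.60 | 1 | 1 | 1 |

The third column is the path-counting bound $1/h$, with $h=\lfloor1/\rho\rfloor$. In our model it follows as below. Suppose the connections are independent of the arrivals, and take a window of $n^\alpha$ slots with $\alpha<1/h$. Only an $o(1)$ fraction of the arriving packets have a route of at most $h$ hops. Since $(h+1)r>m$, (4) and (5) cannot both hold.

We have $\alpha^*<1/h$ at every load below $\frac{m+1}{2m}$. So adaptive matchings gain a polynomial factor throughout that range. This includes its critical loads, since Section V-B can then be run with the next critical load as the design load, giving an exponent of at most $1/2$.

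For $m=2$, the value simulated in [1], the exponent is zero for $\rho\le1/2$. For every integer $k\ge1$,
$$
D_n^*(\rho)=n^{1/k+o(1)}\qquad\text{when}\qquad\frac12+\frac1{2(k+1)}<\rho<\frac12+\frac1{2k}.
$$

## VII. Conclusion

For a fixed number $m\ge2$ of NICs per server and uniform Poisson traffic, we have determined the optimal delay exponent of hierarchical scheduling at every noncritical load. Subpolynomial delay is possible only up to load $1/m$. Relaying keeps the delay sublinear below load $(m+1)/(2m)$, and above that load every hierarchical policy has delay $\Omega(n)$.

Three questions remain open. The first is the exponent at the critical loads themselves. The second is whether a polynomial-time policy attains $\alpha^*$, since ours samples from a conditional distribution that we do not know how to compute efficiently. The third is the exact exponent for the worst rate matrix. For $1/(h+1)<\rho<1/h$ and $\rho$ noncritical, Theorems 1 and 3 place it between $\alpha^*(\rho)$ and $1/h$, and this gap tends to zero as $m$ grows.
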